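# WHEN THE p-NORM ASSIGNMENT OF A RANDOM MATRIX SOLVES THE BOTTLENECK PROBLEM

Claude

*Autonomous unpublished manuscript*

For an $n\times n$ matrix of independent exponential or uniform costs and fixed $p>0$, the permutation minimising the sum of $p$th powers is shown to solve the bottleneck problem with probability tending to 1 if and only if $p>1$. The transition occurs at $p-1$ of order $1/\log\log n$, where the limiting probability is found explicitly.

## 1. Introduction

Burkard, Hahn and Zimmermann [3] showed that the classic, $p$-norm and bottleneck assignment problems are instances of one problem over an ordered semigroup. Frieze [6] solved them all by a single $O(n^3)$ algorithm. It is natural to ask when two such problems, posed on the same matrix, also share a solution. For any given matrix the $p$-norm optimum is a bottleneck optimum once $p$ is large enough. We determine how large $p$ must be for a random matrix.

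Let the costs be independent exponentials of mean $n$. The bottleneck value is then $\log n+O(1)$ in probability and is well understood [2, 5, 11, 12]. Less is known about the largest cost $L$ used by the $p$-norm optimum. For $p=1$, Talagrand [13] bounded it by $O(\log^2 n)$, and Frieze and Sorkin [7] showed that it has order $\log n$. We know of no sharper estimate. Aldous [1] found the law of a typical cost in that case. Wästlund [14] and Larsson [8] proved convergence of the normalised optimal value for other $p$.

This paper shows that if $p=p(n)\ge1$ and $(\log n)^{1-p}\to\rho$, then the $p$-norm optimum solves the bottleneck problem exactly with probability tending to

$$\frac{\sin\pi\rho}{\pi\rho(1+\rho)},$$

read as 1 when $\rho=0$. Thus least squares almost always minimises the largest cost, while the classic optimum almost never does. We also find the limit law of $L$ for $\rho<1$ and for $p=1$, where $L=\log n+\log\log n+O(1)$ in probability. For fixed $p<1$ we show that $L/\log n\to2^{1/p-1}$ in probability. These results are Theorems 2 and 3.

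The proofs rest on an exact law for the dual variables which has the same form for every $p$ (Theorem 1). For $p=1$, Nair, Prabhakar and Sharma [10] described these variables through their spacings, and the logistic limit is familiar from [1]. The underlying spanning tree is studied by Caracciolo, Sicuro and Sportiello [4]. Mordant [9] has used a change to dual coordinates and the matrix-tree theorem to prove a central limit theorem for $p=1$.

## 2. The problem

For $p>0$ the operation $(a^p+b^p)^{1/p}$ on $[0,\infty)$ satisfies the axioms of [6], as does $\max(a,b)$. Let $N=\{1,\dots,n\}$ and let $c_{ij}$, $i,j\in N$, be independent exponentials of mean $n$. The scale does not affect which permutations are optimal. Uniform costs are treated in the Appendix.

**Definition.** Let $\psi$ be the almost surely unique permutation minimising $\sum_i c_{i\psi(i)}^p$, and put

$$L=\max_i c_{i\psi(i)},\qquad L^*=\min_\varphi\max_i c_{i\varphi(i)}.$$

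Thus $L\ge L^*$, with equality when $\psi$ solves the bottleneck problem.

We write *whp* for "with probability tending to 1". A *line minimum* is the least entry of a row or column. We use the following results of Erdős and Rényi [5] and Bollobás and Thomason [2]:

(1a) $P(L^*\le\log n+t)\to\exp(-2e^{-t})$;

(1b) whp $L^*$ is the largest line minimum.

If $L$ is a line minimum then $L=L^*$. By (1b) the converse holds outside an event of probability $o(1)$.

Delete column $n$. Let $\psi_i$ be the optimal matching of the remaining columns to the rows other than $i$. Let $\mathrm{MIN}_i$ be its sum of $p$th powers and $L_i$ its largest entry. One set of dual variables, of the form used in [6, Theorem 1], certifies all the $\psi_i$ (compare [4]).

**Lemma 1.** *Almost surely there are reals $u_i,w_j$ such that*

(2) $u_i\le c_{ij}^p+w_j$ *for* $i\in N$, $j<n$,

*with equality for exactly two rows in each column, these pairs of rows forming a spanning tree $T$ on $N$. For any such $u,w,T$, the matching $\psi_i$ assigns each column to its end farther from $i$ in $T$, and $u_i+\mathrm{MIN}_i$ does not depend on $i$.*

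**Proof.** Take an optimal basic solution of the transportation problem with costs $c_{ij}^p$, supply $n-1$ in each row and demand $n$ in each column. A component of its support with $r$ rows and $s$ columns has $r(n-1)=sn$, so $r=n$. The support is therefore a tree with $2n-2$ edges. Each column needs at least two rows and so has exactly two.

Duality gives (2) with equality on the support. A further equality would give a cycle with alternating sum zero, which has probability zero. The matching described uses only equalities in (2), so it is optimal and has cost $\sum_{l\ne i}u_l-\sum_j w_j$. ∎

In particular $T$ is unique, and $(u,w)$ is unique up to an additive constant.

Write $\Lambda(z)=\max(z,0)^{1/p}$ and $\lambda=\Lambda'$. Thus $\lambda(z)=\Lambda(z)^{1-p}/p$ for $z>0$, and we take $\lambda(z)=0$ otherwise. For $p\ge1$,

(3) $|\Lambda(z+z')-\Lambda(z)|\le\Lambda(|z'|)$.

The letter $C$ denotes positive constants, not always the same.

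## 3. The dual variables

Let $U$ be a coordinate of $u$ chosen uniformly and independently of the matrix. By Lemma 1, $\psi$ consists of $\psi_J$ and the entry $(J,n)$, where $J$ attains

$$W=\max_l\,(u_l-c_{ln}^p).$$

Write $P_u,E_u$ for probability and expectation given $u$, and define

$$a(z)=E_u\Lambda(z-W),\qquad b(w)=E_u\Lambda(U-w),\qquad A_i=a(u_i).$$

We fix the additive constant in $u$ by $b(0)=\log2$. Independence in column $n$ gives

(4) $P_u(W\le w)=e^{-b(w)}$.

Condition on the first $n-1$ columns and let $0\le y\le x$. The probability that $J=i$, that $c_{in}\in dx$, and that the other entries of column $n$ exceed $y$ is $r_i(x,y)\,dx/n$, where

(5) $r_i(x,y)=\exp\big(-E_u\max(y,\Lambda(x^p+U-u_i))\big)$.

Put $r_i(x)=r_i(x,0)=e^{-b(u_i-x^p)}$. By (4), $\int_0^\infty r_i(x)\,dx=A_i$. Hence $J=i$ has conditional probability $A_i/n$. Finally, for $u_k\ne u_l$ let

(6) $\displaystyle g_{kl}=\int\lambda(u_k-w)\lambda(u_l-w)e^{-b(w)}\,dw=\int_0^\infty\lambda(x^p+u_l-u_k)\,r_k(x)\,dx.$

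**Theorem 1.** *For every $p>0$ and $n\ge2$, the vector $(A_1/n,\dots,A_n/n)$ is uniform on the probability simplex. Given $u$, the probability of $T$ is proportional to $\prod_{kl\in T}g_{kl}$. Given $u$ and $T$, the variable $w_j$ of the edge $kl$ has density proportional to the first integrand in* (6).

**Proof.** The $A_i$ are unchanged by translating $u$, so in this proof we take $u_1=0$. Fix a tree with its edges labelled by the columns. The map from $(u_2,\dots,u_n,w_1,\dots,w_{n-1})$ to the $2n-2$ values $c_{ij}^p=u_i-w_j$ is a reduced incidence matrix of a tree, and so has determinant $\pm1$.

Integrate the other entries subject to (2). A column $j$ with ends $k,l$ then contributes the density factor

$$n^{-2}\lambda(u_k-w_j)\lambda(u_l-w_j)e^{-b(w_j)}.$$

This proves the last two assertions, and shows that $u$ has density

$$(n-1)!\sum_T\prod_{kl\in T}n^{-2}g_{kl}.$$

The coordinates of $u$ are almost surely distinct. On that open set the $g_{kl}$ are finite and continuous, as is seen from the second form of (6) with $u_k<u_l$. From $A_k=\int r_k$ we get

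$$\partial(A_k/n)/\partial u_l=-n^{-2}g_{kl}\qquad(l\ne k).$$

The derivatives of $A_k$ sum to zero by translation invariance. By the matrix-tree theorem, the sum over $T$ is therefore the Jacobian of $(u_2,\dots,u_n)\mapsto(A_2/n,\dots,A_n/n)$.

This map is injective. Suppose $u'-u$ is not constant, and let $I$ be the set where it is largest. The difference between the maxima of $u_l-c_{ln}^p$ over $I$ and over $N\setminus I$ has the whole real line as its support. So replacing $u$ by $u'$ strictly increases $P_u(J\in I)=\sum_{i\in I}A_i/n$.

Thus $(A_2/n,\dots,A_n/n)$ has density $(n-1)!$ on a subset of the simplex. The simplex has volume $1/(n-1)!$, so that subset has full measure. ∎

Put $A=a(U)$ and $B=b(W)$. By (4) and Theorem 1 these are independent, $B$ is a standard exponential, and $P(A>y)=(1-y/n)^{n-1}$ for $0\le y\le n$. Their joint density at $(y,y')$ is at most $e^{2-y-y'}$.

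Let $\mathcal G$ be the set of $u$ satisfying

(7a) $n^{-1}\sum_i\big(e^{A_i/10}+A_i^{-1/10}\big)\le3$;

(7b) $\big|n^{-1}\#\{i:A_i>y\}-e^{-y}\big|\le n^{-1/4}$ for all $y\ge0$.

Then $P(u\notin\mathcal G)=O(n^{-2})$. To see this, represent $A_i$ as $\xi_i/\bar\xi$, where the $\xi_i$ are independent standard exponentials with average $\bar\xi$. When $\frac12\le\bar\xi\le2$, the $i$th term of (7a) is at most $e^{\xi_i/5}+(2/\xi_i)^{1/10}$. This has mean below $2.5$ and finite fourth moment, so the fourth moment inequality applies. Condition (7b) follows from the usual exponential bounds for $\bar\xi$ and for an empirical distribution function.

**Lemma 2.** *There is an absolute constant $C$ such that, for all $p>0$, $u\in\mathcal G$ and $y\ge0$,*

$$P_u(\Lambda(|U|)>y)+P_u(\Lambda(|W|)>y)\le Ce^{-y/C}.$$

*In particular $\Lambda(|u_i|)\le C\log n$ for all $i$.*

**Proof.** Since $P_u(W\le0)=\frac12$, we have $\Lambda(u_i)\le2A_i$. So (7a) bounds the tail of $\Lambda(U)$.

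Since $E_u\Lambda(U)=\log2$, the Cauchy–Schwarz inequality now gives $P_u(U>0)\ge1/C$. Hence $b(-y^p)\ge y/C$, and (4) bounds the tail of $\Lambda(-W)$. Next,

$$P_u(\Lambda(W)>y)\le b(y^p)\le E_u[\Lambda(U);\,\Lambda(U)>y]\le Ce^{-y/C}.$$

Finally, $\Lambda(-u_i)>y$ implies $A_i\le E_u[\Lambda(-W);\,\Lambda(-W)>y]\le Ce^{-y/C}$. The negative moment in (7a) bounds the proportion of such $i$. ∎

Let $V$ have the logistic law $P(V\le z)=1/(1+e^{-z})$.

**Lemma 3.** *If $p\to1$, then along any sequence of $u\in\mathcal G$ the conditional laws of $U$ and $W$ tend to that of $V$. Moreover $a(z)\to\log(1+e^z)$ and $b(w)\to\log(1+e^{-w})$ locally uniformly.*

**Proof.** By Lemma 2 we may pass to a subsequence on which $U,W$ have limits $U',W'$ in law. Uniform integrability gives

$$a(z)\to\bar a(z)=E(z-W')_+,\qquad b(w)\to\bar b(w)=E(U'-w)_+,$$

and monotonicity makes the convergence locally uniform.

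By (4), $H(w)=P(W'\le w)$ equals $e^{-\bar b(w)}$. This is positive, so $\bar a$ is strictly increasing. By (7b), $\bar a(U')$ is a standard exponential, so $F(z)=P(U'>z)$ equals $e^{-\bar a(z)}$.

Differentiating gives $H'=FH=-F'$. Hence $F+H=1$ and $H'=H(1-H)$. Together with $H(0)=\frac12$ this proves the lemma. ∎

## 4. The number of large entries

Put

$$R(x)=E\Big[1_{\mathcal G}\sum_i r_i(x)\Big]=nP(u\in\mathcal G,\ U-W>x^p).$$

By symmetry of the columns, the expected number of entries of $\psi$ in an interval $S$ is

(8) $\int_S R(x)\,dx+O(1/n)$.

For the rest of this section assume that $p\ge1$ and $(\log n)^{1-p}\to\rho\in[0,1]$. Note that $\rho>0$ implies $p\to1$. Let $\tau=\frac23\log n$ and $h(y)=\log(e^y-1)$.

**Lemma 4.** *Fix $K>1$ and let $x=\log n+t$ with $t$ bounded. Uniformly over $u\in\mathcal G$, over $i$ with $A_i\in[1/K,K]$, and over $w$ with $b(w)\in[1/K,K]$,*

(9a) $b(u_i-x^p)=x-\rho h(A_i)+o(1)$;

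(9b) $a(x^p+w)=x-\rho h(b(w))+o(1)$;

(9c) $n\,r_i(x,\tau)=e^{-t}(e^{A_i}-1)^\rho+o(1)$;

(9d) $n\,r_i(x,x)=e^{-t}(1-e^{-A_i})^\rho+o(1)$.

**Proof.** By (7b) and (4), $u_i$ and $w$ are quantiles of $U$ and $W$ whose orders stay away from 0 and 1. So $\Lambda(|u_i|)$ and $\Lambda(|w|)$ are bounded, by Lemma 2.

It suffices to consider sequences with $A_i\to y$. Let $D=\Lambda(x^p+U-u_i)-x$. By (3) and Lemma 2, $D$ is uniformly integrable. We claim that it tends in law to $\rho(V-h(y))$.

If $\rho>0$, Lemma 3 gives $u_i\to h(y)$. The mean value theorem gives $\Lambda(x^p+z)-x=\rho z+o(1)$ for bounded $z$, and the claim follows. If $\rho=0$, then for fixed $M$ and $|z|\le2M^p$,

$$|\Lambda(x^p+z)-x|\le|z|x^{1-p}\le2M(M/x)^{p-1}\le2M(\log n)^{(1-p)/2}\to0,$$

and the claim follows from Lemma 2.

Now $b(u_i-x^p)=x+E_uD$ and $EV=0$, which gives (9a). The same argument with $w-W$ in place of $U-u_i$ gives (9b). By (5), the left sides of (9c) and (9d) are

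$$\exp(-t-E_u\max(\tau-x,D))\quad\text{and}\quad\exp(-t-E_uD_+).$$

It remains to note that $\tau-x\to-\infty$ and $E(V-h(y))_+=-\log(1-e^{-y})$. ∎

By (7b), the sums of $r_i(x,\tau)$ and $r_i(x,x)$ over these $i$ tend to $\mu_Ke^{-t}$ and $\nu_Ke^{-t}$, where

$$\mu_K=\int_{1/K}^K e^{-y}(e^y-1)^\rho\,dy,\qquad \nu_K=\int_{1/K}^K e^{-y}(1-e^{-y})^\rho\,dy.$$

As $K\to\infty$ we have $\nu_K\to1/(1+\rho)$ and

$$\mu_K\to\mu=\int_0^1 s^{-\rho}(1-s)^\rho\,ds=\frac{\pi\rho}{\sin\pi\rho}.$$

Here $\mu=1$ for $\rho=0$ and $\mu=\infty$ for $\rho=1$.

**Lemma 5.** *We have $R(x)\le Cn(1+x)e^{-x}$ for all $x\ge0$. If $\rho<1$, then $R(x)\le Cne^{-x}$ for $x\ge\frac12\log n$ and large $n$, and*

$$\limsup R(\log n+t)\le2\mu e^{-t}.$$

**Proof.** On $\mathcal G$, (3) and Lemma 2 give $\Lambda(U)\le A+C_0$ and $\Lambda(-W)\le B+C_0$ for an absolute constant $C_0$. So $U-W>x^p$ implies

(10) $(A+C_0)^p+(B+C_0)^p>x^p$.

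Let $Y=\min(A,B)+C_0$. Integrating over the larger of $A,B$, we find that the event $Y\in S$ contributes to $R(x)$ at most

(11) $\displaystyle Cne^{-x}\int_S e^{-f(y)}\,dy$, where $f(y)=y+\max\big(y,\Lambda(x^p-y^p)\big)-x$.

The function $f$ is nondecreasing, $f(0)=0$ and $f(y)\ge2y-x$. This gives the first bound.

Let $\rho<1$ and $x\ge\frac12\log n$. For $0<y\le\sqrt x$ and large $n$,

$$f'(y)=1-\Big(\frac{y}{\Lambda(x^p-y^p)}\Big)^{p-1}\ge1-(\log n)^{(1-p)/4}\ge1/C.$$

Monotonicity on $[\sqrt x,x]$, and $f(y)\ge y$ beyond $x$, now give $f(y)\ge\min(y,\sqrt y)/C$ for all $y\ge0$. This proves the second bound. It also shows that $\min(A,B)\notin[1/K,K]$ contributes at most $\varepsilon_Ke^{-t}$ to $R(\log n+t)$, where $\varepsilon_K\to0$.

Finally let $x=\log n+t$ and $U-W>x^p$. If $A\in[1/K,K]$, then (9a) gives $B\ge x-\rho h(A)-o(1)$. If $B\in[1/K,K]$, then (9b) gives $A\ge x-\rho h(B)-o(1)$. By the joint law of $A,B$, each case contributes at most $\mu_Ke^{-t}+o(1)$. Let $K\to\infty$. ∎

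## 5. Changing the omitted row

We next show that the large entries of $\psi_i$ hardly depend on $i$. Let $x_0=\log n-\log\log n$.

**Lemma 6.** *Suppose $p\ge1$ and $p\to1$. Let $\alpha_i\ge0$ be functions of $u$ with $\sum_i\alpha_i\le C$ and $\max_i\alpha_i\le n^{-\varepsilon}$, where $0<\varepsilon\le\frac14$ is fixed. Then, uniformly for $x\ge x_0$,*

$$E\sum_i\alpha_i\,\big|1[L_i<x]-1[L<x]\big|\to0.$$

**Proof.** Call an edge of $T$ *long* if one of its two matrix entries is at least $x_0$. By Lemma 1, $\psi_i$ and $\psi_J$ differ only on the path $T[i,J]$. By Lemma 5, whp $c_{Jn}<x_0$. So it suffices to show that

(12) $\sum_{i,i'}\alpha_i(A_{i'}/n)\,P_u(T[i,i']\text{ has a long edge})\to0$

uniformly on a set of $u$ of probability $1-o(1)$.

Put $\sigma_i=\min(1,A_i)$ and $q_i=\int_{x_0}^\infty r_i(x)\,dx$. We take those $u\in\mathcal G$ which have distinct coordinates and satisfy

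(13) $\sum_i1/\sigma_i\le n\log^2n$ and $\sum_iq_i\le\log^3n$.

These hold whp by Markov's inequality. Indeed, whp all $A_i\ge n^{-2}$, while $E[1/\sigma_i;\,A_i\ge n^{-2}]=O(\log n)$ and $\int_{x_0}^\infty R=O(\log^2n)$.

Write $X\lesssim X'$ for $X\le n^{o(1)}X'$, uniformly in $u$ and in all indices.

*The edge weights.* Let $u_k<u_l$, so that $\sigma_k\le\sigma_l$. By (3) and Lemma 2,

$$r_k(x)\le\min(1,e^{C\log n-x}),\qquad p^{-1}(x+C\log n)^{1-p}\le\lambda(x^p+u_l-u_k)\le x^{1-p}.$$

On $n^{-10}\le x\le\log^2n$ this value of $\lambda$ lies between $n^{-o(1)}$ and $n^{o(1)}$. The other values of $x$ contribute at most $n^{-9}$ to $g_{kl}$ and to $A_k$. Since $1/(n\log^2n)\le A_k\le C\log n$, we obtain

(14a) $\min(\sigma_k,\sigma_l)\lesssim g_{kl}\lesssim\min(\sigma_k,\sigma_l)$.

The edge $kl$ is long when $\Lambda(u_l-w)\ge x_0$. Restrict the first integral in (6) to this range. The part with $\Lambda(u_k-w)<n^{-10}$ is at most $n^{-9}$. Elsewhere $\lambda(u_k-w)\lesssim1$, and the remaining factors integrate to at most $q_l$. So Theorem 1 gives, for $kl\in T$,

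(14b) $P_u(kl\text{ is long}\mid T)\lesssim(q_l+n^{-9})/\sigma_k$.

*The length of a path.* Call a row $z$ *heavy* if $\sigma_z=1$. By (7b) at least $n/3$ rows are heavy. By (14a), the random walk with transition probabilities $\Pi(y,z)$ proportional to $g_{yz}$ satisfies $\Pi(y,z)\gtrsim\sigma_z/n$ for $z\ne y$.

For a tree with probability proportional to the product of its edge weights, $T[i,i']$ has the law of the loop erasure of this walk, started at $i$ and stopped at $i'$ (Wilson [15]). Since $\Pi(y,i')\gtrsim n^{-2}$, the walk stops within $n^3$ steps except with probability $\exp(-n^{1-o(1)})$.

Let $m=\lceil n^{3/4}\rceil$, and suppose that the final loop erasure has more than $2m$ vertices. Consider the last time it had exactly $m$. The next $m$ steps must avoid those $m$ vertices. By (13) and Cauchy–Schwarz, any $m-1$ rows have $\sum\sigma_z\gtrsim m^2/n$, so each step enters that set with probability $\gtrsim m^2/n^2$. Summing over the possible times gives

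$$P_u(T[i,i']\text{ has more than }2m\text{ vertices})\le\exp(-n^{1/4-o(1)}).$$

*The chance of using an edge.* We claim that

(15a) $P_u(kl\in T)\lesssim n^{-1}$;

(15b) $P_u(kl\in T[i,i'])\lesssim n^{-5/4}$ if $k,l\notin\{i,i'\}$.

One component of $T-kl$ contains at least $n/6$ heavy rows. At the cost of a factor 2, suppose it is the component of $l$, with no order now assumed between $u_k$ and $u_l$. Replace $kl$ by $kz$, where $z$ is one of these heavy rows. By (14a), $g_{kz}\gtrsim g_{kl}$. The old tree can be recovered, since $kz$ is the first edge of the new path from $k$ to $l$. Thus different old trees give disjoint sets of at least $n/6$ new trees, and (15a) follows.

For (15b), suppose also that $i$ is in the component of $k$, at the cost of another factor 2. We may assume that $T[i,i']$ has at most $2m$ vertices. Let $y$ be the neighbour of $k$ towards $i$. Replace $kl$ by $kz$ and $yk$ by $yz'$, where $z,z'$ are heavy rows in the component of $l$. There are at least $(n/6)^2$ choices, each giving a tree of weight $\gtrsim$ the old weight.

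The new tree and $y$ determine the old tree and $z,z'$ as before. Also $y$ is among the first $2m$ vertices of the new path from $i$ to $l$. So each new tree arises at most $2m$ times. The probability is therefore $\lesssim m/n^2$, proving (15b).

*Conclusion.* Use (15a) when $i$ or $i'$ is an end of $kl$, and (15b) otherwise. This gives

$$\sum_{i,i'}\alpha_i(A_{i'}/n)P_u(kl\in T[i,i'])\lesssim n^{-1-\varepsilon}.$$

By (14b) and (13), the left side of (12) is

$$\lesssim n^{-1-\varepsilon}\sum_{k,l}(q_l+n^{-9})/\sigma_k\lesssim n^{-\varepsilon}.\qquad∎$$

## 6. Agreement with the bottleneck optimum

Assume again that $p\ge1$ and $(\log n)^{1-p}\to\rho$. Fix $K>1$ and $s<t$, and let $S=(\log n+s,\log n+t]$.

Call an entry $(i,j)$ of $\psi$ *column-regular* if the other entries of column $j$ exceed $\tau$, and $A_i\in[1/K,K]$ when column $j$ plays the part of column $n$. Define *row-regular* by transposing the matrix. By Lemma 4, the expected number of column-regular entries with value in $S$ tends to $\mu_K(e^{-s}-e^{-t})$. For those which are also column minima, $\mu_K$ is replaced by $\nu_K$. The same holds for rows.

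The expected number of matrix entries below $2\log n$ for which all other entries in both the row and the column exceed $\tau$ is $O(n^{-1/3}\log n)$. We may therefore ignore entries in $S$ which are regular in both directions, or regular in one direction and minimal in the other.

If $\rho<1$, it follows from (8) and Lemma 5 that the expected number of entries of $\psi$ in $S$ which are regular in neither direction is at most

(16) $2(\mu-\mu_K)e^{-s}+o(1)$.

Also $L-\log n$ is then tight, from above by Lemma 5 and from below by (1a).

*Case 1: $\rho=0$.* Here $\nu_K=\mu_K\to\mu$. Letting $K\to\infty$, we see that the expected number of entries of $\psi$ in $S$ which are not line minima tends to zero. By tightness, whp $L$ is a line minimum. Thus whp $L=L^*$.

For $\rho>0$ put $G_n(z)=P(L\le\log n+z)$. By symmetry of the columns, the probability that the largest entry of $\psi$ is column-regular and lies in $S$ is

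$$\int_S E\sum_{i:\,A_i\in[1/K,K]}r_i(x,\tau)\,1[L_i<x]\,dx.$$

Restricting to $\mathcal G$ changes this by $O(1/n)$. On $\mathcal G$ the weights $r_i(x,\tau)$ are $O(1/n)$ by (9c), so Lemma 6 allows us to replace $L_i$ by $L$. The probability is therefore

(17) $\mu_K\int_s^te^{-z}G_n(z)\,dz+o(1)$.

If the entry is also required to be a column minimum, the same argument gives (17) with $\nu_K$ in place of $\mu_K$.

*Case 2: $0<\rho<1$.* Add the row and column contributions, use (16), and let $K\to\infty$. This gives

$$G_n(t)-G_n(s)=2\mu\int_s^te^{-z}G_n(z)\,dz+o(1).$$

Any pointwise subsequential limit $G$ thus satisfies $G'=2\mu e^{-t}G$, and $G(\infty)=1$ by tightness. Hence

(18) $G_n(t)\to G(t)=\exp(-2\mu e^{-t})$.

Now use (17) with $\nu_K$, together with (16). Let $K\to\infty$ and then $s\to-\infty$, $t\to\infty$. The probability that $L$ is a line minimum tends to

$$\frac2{1+\rho}\int_{-\infty}^\infty e^{-z}G(z)\,dz=\frac1{(1+\rho)\mu}.$$

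By (1b), $P(L=L^*)$ has the same limit.

*Case 3: $\rho=1$.* Since (17) is a probability, taking $t=s+1$ gives $\mu_Ke^{-s-1}G_n(s)\le1+o(1)$. As $\mu_K\to\infty$, we have $G_n(s)\to0$ for every $s$. By (1a), whp $L>L^*$.

We have proved

**Theorem 2.** *Let the costs be independent exponentials of mean $n$. If $p=p(n)\ge1$ and $(\log n)^{1-p}\to\rho\in[0,1]$, then*

$$P(L=L^*)\to\frac{\sin\pi\rho}{\pi\rho(1+\rho)},$$

*the right side being 1 for $\rho=0$.*

Every fixed $p>1$ has $\rho=0$. For $\gamma\ge0$, the choice $p=1+\gamma/\log\log n$ has $\rho=e^{-\gamma}$.

## 7. The size of the largest entry

For $\rho=0$, (18) follows from Theorem 2 and (1a). We now treat $p=1$ and fixed $p<1$.

*The case $p=1$.* Let $x=\log n+\log\log n+t$ with $t$ bounded, and fix $0<\varepsilon<\frac14$. Let $I$ be the set of rows with $\varepsilon\log n\le A_i\le(1-\varepsilon)\log n$.

On $\mathcal G$ we have $E_uU,E_uW\to0$ by Lemmas 2 and 3. For $i\in I$, (3) gives $u_i=A_i+O(1)$, so both $u_i$ and $x-u_i$ tend to infinity. Lemma 2 then gives

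$$A_i=E_u(u_i-W)_+=u_i+o(1),\qquad b(u_i-x)=x-u_i+o(1).$$

Hence $r_i(x)=(1+o(1))e^{A_i-x}$, which is at most $n^{-\varepsilon}$ for large $n$.

Let $Z=(n\log n)^{-1}\sum_{i\in I}e^{A_i}$. In the representation of Section 3, whp $\max_i|A_i-\xi_i|=o(1)$. The sum of $e^{\xi_i}$ over the corresponding range has mean $(1-2\varepsilon)n\log n$ and variance $O(n^{2-\varepsilon})$. So $Z\to1-2\varepsilon$ in probability. The law of $A$ gives $EZ\to1-2\varepsilon$, so the convergence also holds in mean.

We can therefore apply Lemma 6 with $\alpha_i=r_i(x)$ when $i\in I$, $u\in\mathcal G$ and $Z\le2$, and $\alpha_i=0$ otherwise. These weights have bounded sum, tending in mean to $(1-2\varepsilon)e^{-t}$. The condition $Z\le2$ removes only $o(1)$ from $R(x)$. By (10), the rows outside $I$ contribute to $R(x)$ at most

$$nP\big(A+B>x-2C_0,\ A\notin[\varepsilon\log n,(1-\varepsilon)\log n]\big)\le C\varepsilon e^{-t}+o(1),$$

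where $C$ is absolute.

Put $H_n(t)=P(L\le\log n+\log\log n+t)$. Arguing as for (17) and letting $\varepsilon\to0$, we get

$$H_n(t)-H_n(s)=\int_s^te^{-z}H_n(z)\,dz+o(1).$$

The first bound of Lemma 5 gives $1-H_n(t)\le Ce^{-t}+o(1)$. Thus $H_n(t)\to\exp(-e^{-t})$.

*The case of fixed $p<1$.* Put $\kappa=2^{1/p-1}$ and fix a small $\varepsilon>0$. By Lemma 2 there is a $K$ such that $P_u(W\le K)$ and $P_u(U\ge-K)$ are at least $1-\varepsilon$ on $\mathcal G$. Then $A\ge(1-\varepsilon)\Lambda(U-K)$ and $B\ge(1-\varepsilon)\Lambda(-W-K)$. By concavity,

$$U-W\le2K+2^{1-p}\Big(\frac{A+B}{1-\varepsilon}\Big)^p.$$

The bound on the joint density of $A,B$ now gives

(19) $P(u\in\mathcal G,\ U-W>x^p)\le Ce^{-(1-2\varepsilon)x/\kappa}$ for all $x\ge0$,

with $C$ depending on $p$ and $\varepsilon$. By (8), whp $L\le\kappa\log n/(1-3\varepsilon)$.

For the lower bound let $d=(\frac12-\varepsilon)\log n$ and $x=2^{1/p}(\frac12-2\varepsilon)\log n$. For small $\varepsilon$ and large $n$ we have $x-1>d$. Call an entry a *candidate* if it lies in $[x-1,x]$ and all other entries of its row and column exceed $d$. The expected number of candidates is $(1+o(1))n^{2\varepsilon}$.

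Whp $(1+o(1))n^{1/2+\varepsilon}$ rows have all their entries above $d$, and likewise for columns. Given which entries are at most $d$, the intersections of these rows and columns are candidates independently, each with probability $(1+o(1))/n$. So whp there are at least $\frac12n^{2\varepsilon}$ candidates.

Condition on $(n,n)$ being a candidate. The leading submatrix of order $n-1$ retains its law, and the other entries of row and column $n$ are independent with densities at most $1/n$ on $(d,\infty)$. Let $\theta_{kl}$ be the optimal sum of $p$th powers in the submatrix, minus the optimum when row $k$ and column $l$ are deleted from it. If $\psi(n)\ne n$, then for some $k,l<n$,

$$\theta_{kl}\ge c_{kn}^p+c_{nl}^p-x^p\ge\delta(c_{kn}^p+c_{nl}^p),$$

where $\delta=1-x^p/(2d^p)$ is a positive constant.

By Lemma 1, $\theta_{kl}$ has the law of $U-W$ in order $n-1$, multiplied by $(n/(n-1))^p$. The chance that deleting some column $l$ gives dual variables outside $\mathcal G$ is $O(1/n)$. So (19) and a union bound over $k,l$ give

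$$P(\psi(n)\ne n\mid(n,n)\text{ is a candidate})\le O(1/n)+\int_d^\infty\!\!\int_d^\infty Ce^{-(y+z)/C}\,dy\,dz=o(1).$$

The expected number of unused candidates is thus $o(n^{2\varepsilon})$. Hence whp some candidate is used, and $L\ge x-1$. Letting $\varepsilon\to0$ completes the proof of

**Theorem 3.** *Let the costs be independent exponentials of mean $n$.*

(a) *If $p\ge1$ and $(\log n)^{1-p}\to\rho<1$, then for every real $t$*

$$P(L\le\log n+t)\to\exp\Big(-\frac{2\pi\rho}{\sin\pi\rho}\,e^{-t}\Big),$$

*the coefficient being 2 for $\rho=0$.*

(b) *If $p=1$, then for every real $t$*

$$P(L\le\log n+\log\log n+t)\to\exp(-e^{-t}).$$

(c) *If $0<p<1$ is fixed, then $L/\log n\to2^{1/p-1}$ in probability. In particular, whp $L>L^*$.*

## Appendix

We show that Theorems 2 and 3 also hold for independent costs uniform on $[0,n]$.

Let $M=\log^2n$. The laws of $\min(c_{ij},M)$ in the two models have squared Hellinger distance at most

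$$\frac1n\int_0^M(1-e^{-x/(2n)})^2\,dx+\Big(\sqrt{1-M/n}-e^{-M/(2n)}\Big)^2=O(M^3/n^3).$$

The sum over all $n^2$ entries tends to zero. So the matrices can be coupled to agree, whp, wherever either has an entry below $M$.

In the exponential matrix put $w_n=W$. Then (2) holds in every column, with equality along $\psi$. Whp $u\in\mathcal G$ and every column minimum is at most $2\log n$. Lemma 2 then gives, for all $i,j$,

$$u_i-w_j\le2\max_l|u_l|+\min_lc_{lj}^p\le3(C\log n)^p<M^p.$$

The last inequality holds for large $n$ because $p$ is bounded away from zero in both theorems.

The same $u,w$ therefore satisfy (2) for the uniform matrix, with equality along $\psi$. So $\psi$ is also its almost surely unique optimum. Since $L^*\le L<M$, both $L$ and $L^*$ are the same for the two matrices.
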